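\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathrm{prob}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Near-Optimal Search of an AND-OR Tree of Height 3 Can Require Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an AND-OR tree with $n$ leaves and an independent distribution (ID) on the leaves. At height 2, some depth-first directional algorithm minimizes the expected number of probes. It can be written as a flowchart (branching program) with only $n$ boxes. At height 3, depth-first algorithms are known to be suboptimal, and we ask whether other small flowcharts can take their place. The answer is negative, even approximately. Our flowcharts must be correct on every assignment. They may probe a leaf repeatedly, paying each time. For every $1<\rho<e/2$, we construct balanced trees of height 3 and IDs for which every flowchart within a factor $\rho$ of the optimum has $2^{\Omega(n)}$ boxes. The loss compounds on unbalanced trees of greater height. For each fixed $\ell$, there are examples of height $3\ell$ where a factor $\rho^{\ell}$ requires $2^{\Omega(n^{1/\ell}/\log n)}$ boxes. When the height is unrestricted, flowcharts of polynomial size can lose a factor $n^{\Omega(1/\log\log n)}$.

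\vspace{\baselineskip}
MSC[2020] 68T20; 68Q17; 68W40
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

An algorithm on an AND-OR tree probes leaves one at a time until it knows the value of the root. It is \emph{depth-first} if it never leaves a subtree before that subtree is evaluated, and \emph{directional} if its probes always respect one fixed order of the leaves. A depth-first algorithm that visits the children of every node in a fixed order needs almost no memory, because its next move is determined by the last leaf probed and the value found there. Its flowchart has one box for each leaf.

In two classical situations, nothing is gained by remembering more. We speak of an \emph{independent distribution} (ID) when the leaves are independent, and of an IID when they also have the same probability of being 0. All leaf probabilities in this paper lie strictly between 0 and 1. The \emph{cost} of an algorithm is its expected number of probes. A tree is \emph{balanced} if the number of children of a node depends only on its depth.

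Tarsi \cite{Ta83} proved that left-to-right depth-first search has minimum cost for every IID on a balanced tree. Shigemizu, Suzuki and Usami \cite{SSU18} proved that for every ID on a tree of height 2, depth-first search in a suitable fixed order has minimum cost. Height 2 was also treated by Boros and \"Unl\"uyurt \cite{BU00} and by Greiner, Hayward, Jankowska and Molloy \cite{GHJM06}.

At height 3, there are IDs for which no depth-first algorithm is optimal, even on the binary tree \cite{Su17}. On general trees, the best depth-first algorithm can cost $n^{1-o(1)}$ times the optimum, where $n$ is the number of leaves, and the best directional algorithm can be polynomially worse than optimal \cite{GHJM06}. Hellerstein, Kletenik, Liu and Witter \cite{HKLW22} proved polynomial gaps for non-adaptive algorithms.

Each of these negative results concerns a particular discipline of search. They leave room for a more liberal extension of the height 2 theorem, in which an algorithm may suspend a few subtrees, make several passes, or recompute what it has forgotten, as in iterative deepening \cite{Ko85}. We therefore keep only the conclusion that the flowchart is small, and ask: does every ID on an AND-OR tree admit a small flowchart of nearly optimal cost?

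We show that this fails at the first height not covered by \cite{SSU18}, and that the loss grows exponentially with the height. Table~\ref{table:1} displays the results. The size $2^{cn}$ at height 3 is best possible apart from the value of $c$, since an optimal decision tree has fewer than $2^n$ boxes. The leaf probabilities in our examples depend on $n$, and many are close to 0 or 1.

\begin{table}[ht]
\centering
\begin{tabular}{|l||l|l|l|}
\hline
Trees and distributions & Size allowed & Worst ratio & \\
\hline\hline
balanced, any height, IID & $n$ & $1$ & \cite{Ta83}\\
height 2, ID & $n$ & $1$ & \cite{BU00,GHJM06,SSU18}\\
\hline
balanced, height 3, ID & $2^{cn}$ & $\ge\rho$ & Theorem~\ref{theo:three}\\
height $3\ell$, ID & $2^{cn^{1/\ell}/\log n}$ & $\ge\rho^{\ell}$ & Theorem~\ref{theo:fixed}\\
any height, ID & $n^{O(1)}$ & $n^{\Omega(1/\log\log n)}$ & Theorem~\ref{theo:any}\\
\hline
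\end{tabular}
\caption{Cost of the best flowchart of the allowed size, divided by the optimal cost. Here $1<\rho<e/2=1.359\ldots$, and $c>0$ depends on $\rho$ and $\ell$.}
\label{table:1}
\end{table}

Our example of height 3 is an OR of many branches. A good algorithm examines the branches in rounds of increasing thoroughness and keeps a list of the survivors. A small flowchart cannot store the list. It must either repeat earlier tests or perform expensive tests too early, and we show that any mixture of the two loses a factor close to $e/2$. To compound the loss, we hide each leaf of the example among many useless leaves, so that further copies of the example must be solved to find out which leaves matter.

The role of memory in game-tree search has been studied for particular algorithms; see Plaat et al.\ \cite{PSPB}. The possibly exponential size of adaptive strategies is a motivation in \cite{HKLW22}, and Zong, Lehtonen and Rintanen \cite{ZLR26} study how to compute decision diagrams of minimum cost. We know of no earlier lower bound for AND-OR trees under IDs that applies to all small flowcharts. Hao, Huang and Liu \cite{HHL26} separated bounded from unbounded memory for another problem with short output, nested collision finding. Like them, we reduce such a problem to one with many outputs. Cutting a run into windows and taking a union bound over their initial states is the method of Borodin and Cook \cite{BC82}. Lemma~\ref{lemm:blocks} uses the argument behind direct product theorems for decision trees \cite{NRS99,Dr12}.

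Section~\ref{section:prelim} defines the model and the trees. Section~\ref{section:results} proves the theorems. Section~\ref{section:remarks} compares heights 2 and 3 and lists open questions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{section:prelim}

We write $\log$ for $\log_2$, $x_+$ for $\max(x,0)$, and $\one[\cdot]$ for the indicator of an event. As in \cite{SSU18}, a gate may have a single child. Our trees have an OR-gate at the root; exchanging 0 and 1 gives examples with an AND-gate there.

\begin{defi}
A \emph{flowchart} for a tree $T$ is a finite acyclic directed graph with a starting node and two sinks, 0 and 1. Every other node, called a \emph{box}, is labeled by a leaf of $T$ and has two outgoing arcs, labeled 0 and 1. An assignment determines a path from the start, the \emph{run}, and we require every run to end at the value of the root. The \emph{size} is the number of boxes. The \emph{cost} under a distribution $d$ is the expected number of boxes on the run.

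We let $\opt(T,d)$ be the minimum cost of a flowchart, and $\opt_s(T,d)$ the minimum cost of a flowchart of size at most $2^s$.
\end{defi}

Thus $\opt(T,d)$ is the usual optimum over all algorithms. An algorithm that always halts and keeps $s$ bits between probes becomes, after adding a step counter, a flowchart of size at most $4^s$. Boxes that toss coins would not help a flowchart that never errs, since the coins can be fixed in advance.

\subsection{Independent blocks}

Suppose that finitely many independent random bits are partitioned into blocks. The \emph{history} of a block in a computation is the sequence of its distinct probed bits, in order of first probe, together with their values.

\begin{lemm}\label{lemm:blocks}
For each block $\beta$, let $X_\beta,Y_\beta\in[0,b]$ be functions of the history of $\beta$ and the values of all bits of $\beta$. Suppose that $\E Y_\beta\le\E X_\beta$ for every decision tree that probes only $\beta$. Then for every decision tree on all the bits, every $0<\xi\le1$ and every $t>0$,
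\[
\prob\Big[\sum_\beta Y_\beta>(1+\xi)\sum_\beta X_\beta+5bt/\xi\Big]\le e^{-t}.
\]
\end{lemm}

\begin{proof}
Put $V_\beta=Y_\beta-(1+\xi)X_\beta$ and $\mu=\xi/(5b)$. We have $V_\beta^2\le b(Y_\beta+4X_\beta)$, and $e^u\le1+u+u^2$ for $u\le1$. Hence a decision tree that probes only $\beta$ satisfies
\[
\E e^{\mu V_\beta}\le1-\mu\xi\,\E X_\beta+5\mu^2b\,\E X_\beta=1 .
\]
For a history $h$ of $\beta$, let $\Phi_\beta(h)$ be the maximum of $\E[e^{\mu V_\beta}\mid h]$ over all ways of continuing inside $\beta$, including stopping at once. Along a decision tree on all the bits, $\prod_\beta\Phi_\beta$ is a supermartingale whose initial value is at most 1. Given the final histories, the blocks are independent, so the conditional expectation of $\prod_\beta e^{\mu V_\beta}$ is at most the final value of $\prod_\beta\Phi_\beta$. Markov's inequality completes the proof.
\end{proof}

\subsection{The trees}

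The construction has positive integer parameters $m,\ell,K,R$. We take $m$ sufficiently large, and a constant $M$ sufficiently large in terms of $m$. With $n$ the number of leaves of the resulting tree, we assume that
\begin{equation}\label{eq:param}
s\ge\log n,\qquad K\ge Ms,\qquad R\ge M\log n .
\end{equation}
In particular $n\ge K\ge M$. Constants in $O(\cdot)$ are absolute, and those in $O_m(\cdot)$ depend only on $m$. A term $o(1)$ tends to 0 as $m\to\infty$, uniformly in all other parameters.

Put $D=m^2$ and $a_j=\ln\frac{j}{j-1}$ for $j\ge2$, so that $a_2+\dots+a_j=\ln j$. A leaf has \emph{rate} $\theta$ if it is 0 with probability $e^{-\theta}$.

\begin{defi}
The \emph{pattern} $G$ is an OR of $K$ \emph{branches}, each of the form
\[
F_1\wedge\dots\wedge F_m\wedge(Z_2\vee\dots\vee Z_m).
\]
The \emph{filter} $F_j$ is an OR of $D^{j-1}$ positions, each of rate $D^{-j}$. The \emph{group} $Z_j$ is an OR of $mD^{j-1}$ positions of equal rate, whose rates add up to $a_jD^m/K$. A branch is \emph{open} if all its filters have value 1. We let $g=O_m(1)$ be the number of positions in a branch.
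\end{defi}

By \eqref{eq:param}, the total rate of all groups of a branch is at most $1/D$. Putting leaves at the positions of $G$ gives the example of height 3. For greater heights, we put the following formulas there.

\begin{defi}\label{defi:cell}
We define \emph{$k$-cells}, \emph{$k$-guards} and numbers $\Lambda_k$ by recursion on $k$. Some leaves of a cell are its \emph{keys}, and, depending on the other leaves, some keys are \emph{live}. In a $k$-cell of rate $\theta$, every key has rate $\theta/\Lambda_k$. The distribution of the other leaves does not depend on $\theta$.
\begin{enumerate}
\item A 0-cell is a single leaf, which is a live key, and $\Lambda_0=1$.
\item A $k$-guard is a copy of $G$ in which each position is occupied by a $k$-cell of the prescribed rate.
\item A $(k+1)$-cell is an OR of $R$ \emph{units} $(\neg\Gamma)\wedge H$, where $\Gamma$ is a $k$-guard and $H$ is an OR of $mK$ $k$-cells. Its keys are the keys of the $k$-cells in the gates $H$. Such a key is live if it is live in its $k$-cell and the guard of its unit has value 0.
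\item Writing $L_C$ for the number of live keys of a cell $C$, we put
\[
\Lambda_{k+1}=R\cdot\E\Big[\one[\Gamma=0]\sum_{C\text{ in }H}\min(L_C,2\Lambda_k)\Big].
\]
\end{enumerate}
All copies use distinct, independent leaves. We let $T$ be an $(\ell-1)$-guard and $d$ its distribution.
\end{defi}

The definition of $\Lambda_{k+1}$ is not circular, because $L_C$ does not depend on the values of keys. A $k$-cell has $n_k=((g+m)KR)^k$ leaves, and $n=gKn_{\ell-1}$.

To obtain an AND-OR tree, push the negations down to the leaves, exchange the names of 0 and 1 at negated leaves, and merge adjacent gates of the same type. Costs and sizes are unchanged. A 0-guard has height 3. A $(k+1)$-cell is higher than a $k$-guard by 1, and a $(k+1)$-guard is higher than a $(k+1)$-cell by 2. Thus $T$ has height $3\ell$. We continue to work with the formula before this conversion.

For each $k<\ell$, every leaf of $T$ lies in exactly one $k$-cell. We call the leaf \emph{$k$-live} if it is a live key of that cell. Its \emph{level} is the largest $k$ for which it is a key of its $k$-cell. The following facts are immediate by induction.
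\begin{itemize}
\item The value of a cell is the OR of its live keys.
\item The set of $k$-live leaves is determined by the leaves of level less than $k$.
\item A $k$-live leaf either lies in a $k$-guard and has level $k$, or lies in a gate $H$ of a unit of a $(k+1)$-cell and has level greater than $k$.
\end{itemize}

A $k$-cell $C$ is \emph{regular} if $|L_C-\Lambda_k|\le\Lambda_k/D$. A guard is \emph{regular} if its number of open branches differs from the mean by at most $1/m$ times the mean.

\begin{lemm}\label{lemm:regular}
\begin{enumerate}
\item In every guard, a filter is 1 with probability $(1+O(1/D))/D$, and a group $Z_j$ is 1 with probability $(1+O(1/D))a_jD^m/K$. A branch is open with probability $(1+O(1/m))D^{-m}$. The guard is 0 with probability $(1+o(1))/m$.
\item $\Lambda_{k+1}=(1+o(1))RK\Lambda_k$ for $k\le\ell-2$.
\item With probability at least $1-2/n$, all cells and guards of $T$ are regular.
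\end{enumerate}
\end{lemm}

\begin{proof}
Let $\varepsilon_k$ be the probability that a given $k$-cell is irregular. We show by induction that $\Lambda_k\ge1$ and $\varepsilon_k\le n_kn^{-3}$, proving assertions 1 and 2 along the way. The case $k=0$ is clear.

A $k$-cell $C$ of rate $\theta\le1/D$ is 1 with probability $\E[1-e^{-\theta L_C/\Lambda_k}]$. This lies between $(1-\varepsilon_k)(1-e^{-\theta(1-1/D)})$ and $\theta(1+1/D+n\varepsilon_k)$, so it equals $(1+O(1/D))\theta$. The estimates for filters, groups and open branches follow by independence. A branch is therefore 1 with probability $(1+O(1/m))(\ln m)/K$, which gives the estimate for the guard. Assertion 2 now follows from Definition~\ref{defi:cell}.

If the $k$-cells in the gates $H$ of a $(k+1)$-cell $C$ are all regular, then $L_C$ equals the sum over the units of the expression in brackets in Definition~\ref{defi:cell}. That sum has $R$ independent terms in $[0,2mK\Lambda_k]$, and its mean is $\Lambda_{k+1}\ge RK\Lambda_k/2$. By Hoeffding's inequality and \eqref{eq:param},
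\[
\varepsilon_{k+1}\le RmK\varepsilon_k+2e^{-R/(8m^6)}\le(RmKn_k+1)n^{-3}\le n_{k+1}n^{-3}.
\]
This completes the induction.

There are $n/n_k$ $k$-cells, so some cell is irregular with probability at most $\ell n^{-2}\le1/n$. The number of open branches of a guard is binomial with mean at least $KD^{-m}/2$. By the Chernoff bound and \eqref{eq:param}, the guard is irregular with probability at most $n^{-2}$. There are at most $n$ guards.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Results}\label{section:results}

\begin{theo}\label{theo:three}
For every $1<\rho<e/2$ there is $c>0$ with the following property. For infinitely many $n$, there are a balanced AND-OR tree $T$ of height 3 with $n$ leaves and an ID $d$ such that $\opt_{cn}(T,d)\ge\rho\cdot\opt(T,d)$.
\end{theo}

\begin{theo}\label{theo:fixed}
For every $1<\rho<e/2$ and every integer $\ell\ge1$ there is $c>0$ with the following property. For infinitely many $n$, there are an AND-OR tree $T$ of height $3\ell$ with $n$ leaves and an ID $d$ such that $\opt_s(T,d)\ge\rho^\ell\cdot\opt(T,d)$ for $s=cn^{1/\ell}/\log n$.
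\end{theo}

\begin{theo}\label{theo:any}
There is $c>0$ with the following property. For all sufficiently large $N$ and all $s$ with $\log N\le s\le N^{1/3}$, there are an AND-OR tree $T$ with at most $N$ leaves and an ID $d$ such that $\opt_s(T,d)\ge N^{c/\log s}\cdot\opt(T,d)$.
\end{theo}

Taking $s=O(\log N)$ in Theorem~\ref{theo:any} gives the last row of Table~\ref{table:1}. Until section~\ref{section:proofs}, $T$ and $d$ are those of Definition~\ref{defi:cell}, and \eqref{eq:param} is assumed.

\subsection{An algorithm with a list}

\begin{lemm}\label{lemm:upper}
$\opt(T,d)\le\big((1+o(1))K\ln m\big)^{\ell}R^{\ell-1}$.
\end{lemm}

\begin{proof}
We evaluate a $k$-guard by calls to a procedure for $k$-cells. Evaluating a filter or a group means evaluating all its cells. Start with the list of all branches. In round $j=1,\dots,m$, do the following for each branch on the list.
\begin{quote}
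Evaluate $F_j$, and delete the branch if $F_j=0$. If $F_j=1$ and $j\ge2$, evaluate $Z_j$. If $Z_j=1$, make a \emph{final check}: evaluate the remaining filters, output 1 if they are all 1, and delete the branch otherwise.
\end{quote}
After round $m$, output 0. An open branch is never deleted, so the output is correct.

Round 1 makes $K$ calls. A given branch is treated in round $j\ge2$ only if its first $j-1$ filters are 1 and no other branch is open with $Z_2\vee\dots\vee Z_{j-1}=1$. These two events are independent. By Lemma~\ref{lemm:regular}, their probabilities are $(1+o(1))D^{-(j-1)}$ and
\[
\Big(1-(1+O(1/m))\frac{\ln(j-1)}{K}\Big)^{K-1}=\frac{1+o(1)}{j-1}.
\]
Treating the branch takes $D^{j-1}$ calls for $F_j$ and, with probability $O(1/D)$, another $mD^{j-1}$ calls for $Z_j$. Hence round $j$ makes at most $(1+o(1))K/(j-1)$ calls in expectation, apart from final checks. The expected number of branches with a group of value 1 is $O_m(1)$, so the final checks add $O_m(1)\le K$ calls. The expected total is at most $(1+o(1))K\ln m$.

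To evaluate a $(k+1)$-cell, evaluate the guard of every unit, and whenever it is 0, evaluate all cells of $H$. Let $u_k$ be the cost of the procedure for $k$-cells, with $u_0=1$. It does not depend on the rate of the cell. Each cell is called at most once, and whether it is called is independent of its leaves. Therefore a $k$-guard costs at most $(1+o(1))u_kK\ln m$, and
\[
u_{k+1}\le Ru_k\big((1+o(1))K\ln m+mK\cdot\prob[\Gamma=0]\big)=(1+o(1))u_kRK\ln m .
\]
The lemma follows.
\end{proof}

\subsection{Estimates for segments of a run}

Fix a flowchart for $T$ of size at most $2^s$. A \emph{segment} is a sequence of consecutive probes of the run. It is specified by its first box and its length. Each of the at most $4^s$ such pairs defines a decision tree: start at that box and make that many probes, or stop at a sink. When we apply Lemma~\ref{lemm:blocks} below, we take $\xi=1/m$ and $t=4s$, and we apply it to all these decision trees and all $k$. The total probability of failure is at most $\ell\,4^se^{-4s}\le1/n$.

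For a segment $I$, let $N_k(I)$ be the number of distinct $k$-live leaves probed in $I$, divided by $\Lambda_k$. Write $N_k(I)=N_k^G(I)+N_k^H(I)$, where the first term counts leaves in $k$-guards and the second counts the others.

Our first estimate says that a segment cannot locate open branches without paying for their filters. For a branch $\beta$ of a $k$-guard, let $J$ be the largest $j$ such that $I$ probes a $k$-live leaf of $F_j$ with value 1, and let $J=0$ if there is none. Let $y_j$ be the number of distinct $k$-live leaves of $Z_j$ probed in $I$, divided by $mD^{j-1}\Lambda_k$, and put $y_1=0$. The \emph{score} of $\beta$ is
\[
S_\beta(I)=D^m\,\one[\beta\text{ is open}]\Big(J+m\sum_{j>J}y_j\Big).
\]

\begin{lemm}\label{lemm:score}
With probability at least $1-1/n$, the following holds for every $k<\ell$ such that all $k$-cells are regular, and for every segment $I$:
\[
\sum_\beta S_\beta(I)\le(1+O(1/m))N_k^G(I)+O_m(s),
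\]
where $\beta$ runs over the branches of all $k$-guards.
\end{lemm}

\begin{proof}
Fix the leaves of level less than $k$ so that all $k$-cells are regular. Let the $k$-live leaves of each branch form a block, and fix all leaves outside the blocks. Consider a decision tree that probes only the block of $\beta$, never repeating a probe. Let $X$ be its number of probes divided by $\Lambda_k$. Both $X$ and $S_\beta$ are $O_m(1)$. By Lemma~\ref{lemm:blocks}, it suffices to prove $\E S_\beta\le(1+O(1/m))\E X$.

The $k$-live leaves of a filter have total rate at most $(1+1/D)/D$. Put $\gamma=(1+1/D)^m=1+O(1/m)$. At a moment when a 1 has been seen in at most $i$ filters,
\begin{equation}\label{eq:posterior}
\prob[\beta\text{ is open}\mid\text{history}]\le\gamma D^{i-m}.
\end{equation}

A probe in $Z_j$ contributes to $S_\beta$ only if the final value of $J$ is less than $j$. In that case \eqref{eq:posterior} applied with $i=j-1$ when the probe was made. The contribution is at most $D^m\one[\beta\text{ is open}]/(D^{j-1}\Lambda_k)$. So its conditional expectation, given the history before the probe, is at most $\gamma/\Lambda_k$.

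It remains to bound the term with $J$. At the first moment when $J\ge i$, a 1 has been seen in at most $i$ filters. Let $q_j$ be the probability that a 1 is ever seen in $F_j$. By \eqref{eq:posterior},
\[
\E\big[D^m\one[\beta\text{ is open}]J\big]
\le\gamma\sum_{i=1}^mD^i\,\prob[J\ge i]
\le\gamma\sum_{i=1}^mD^i\sum_{j\ge i}q_j
\le\frac{\gamma}{1-1/D}\sum_{j=1}^mD^jq_j .
\]
Each probe in $F_j$ finds a 1 with probability at most $D^{-j}/\Lambda_k$. Thus $D^jq_j$ is at most the expected number of probes in $F_j$ divided by $\Lambda_k$. Adding the contributions of groups and filters proves the claim.
\end{proof}

Next we measure progress on a whole guard. The \emph{targets} of a $k$-guard $\Gamma$ are the $k$-live leaves in the groups of its open branches. Thus $\Gamma=0$ if and only if all its targets are 0. If $\Gamma$ and its $k$-cells are regular, then
\begin{equation}\label{eq:total}
\text{the targets in the groups $Z_j$ have total rate }(1+O(1/m))a_j .
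\end{equation}

For a target $z$ in a group $Z_j$, let $\lambda(z)$ be its rate, and put $v(z)=\ln(j-1)$. The \emph{clock} of $\Gamma$ at a moment of $I$ is the total rate of the distinct targets of $\Gamma$ probed so far in $I$. Let $\tau(z)$ be the clock just before the first probe of $z$ in $I$. Put
\[
U=\ln m-4\ln\ln m,\qquad \varphi(v,\tau)=\frac e2\,e^{\tau}(1+v-\tau)_+ .
\]
We define the \emph{price} of $I$ at $\Gamma$ by
\[
P_\Gamma(I)=K\sum_z\lambda(z)\,\varphi(v(z),\tau(z)),
\]
where $z$ runs over the targets of $\Gamma$ probed in $I$ with $\tau(z)\le U$. Their total rate is at most $U+1$, so we always have
\begin{equation}\label{eq:bounded}
P_\Gamma(I)\le K(U+1)\tfrac e2\,e^U(1+\ln m)=O(Km/\ln^2m).
\end{equation}

\begin{lemm}\label{lemm:price}
Fix all leaves except the targets of a $k$-guard $\Gamma$, so that $\Gamma$ and its $k$-cells are regular. Suppose that a decision tree probes targets of total rate greater than $U$ when all targets are 0. Then its expected price at $\Gamma$ is at least $(e/2-o(1))K\ln m$.
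\end{lemm}

\begin{proof}
Consider the path followed when all targets are 0, and let $z$ run over the targets on it with $\tau(z)\le U$. Their total rate lies in $(U,U+1]$. The path is followed up to $z$ with probability $e^{-\tau(z)}$. Hence
\[
\E P_\Gamma\ge\frac e2K\sum_z\lambda(z)\big(1+v(z)-\tau(z)\big).
\]
The sum $\sum_z\lambda(z)\tau(z)$ is the sum of $\lambda(z)\lambda(z')$ over unordered pairs of distinct targets among these, so it does not depend on their order. To estimate it, order them by the index $j$ of their group. By \eqref{eq:total}, a target in a group $Z_j$ is then preceded by a total rate of at most
\[
(1+O(1/m))\ln j=v(z)+a_j+O((\ln m)/m).
\]
Using \eqref{eq:total} again, we obtain
\[
\sum_z\lambda(z)(\tau(z)-v(z))\le\sum_{j=2}^mO(a_j^2)+O((\ln^2m)/m)=O(1).
\]
Therefore $\E P_\Gamma\ge\frac e2K(U-O(1))$.
\end{proof}

The next estimate says that live keys of $(k+1)$-cells cannot be found without progress on $k$-guards. Put
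\[
Q_k(I)=\sum_{k\text{-guards }\Gamma}P_\Gamma(I)+N_k^H(I).
\]

\begin{lemm}\label{lemm:unit}
With probability at least $1-1/n$, the following holds for every $k\le\ell-2$ such that all $k$-cells and $k$-guards are regular, and for every segment $I$:
\[
Q_k(I)\ge(e/2-o(1))\,RK\ln m\cdot N_{k+1}(I)-O_m(Ks).
\]
\end{lemm}

\begin{proof}
Fix the leaves of level less than $k$ and the leaves in the filters of $k$-guards, so that the regularity assumption holds. This determines the $k$-live leaves and the targets. For each unit $(\neg\Gamma)\wedge H$ of a $(k+1)$-cell, let the targets of $\Gamma$ and the $k$-live leaves of $H$ form a block. Fix all leaves outside the blocks.

Let $h$ be the number of distinct $k$-live leaves of $H$ probed, divided by $\Lambda_k$. By regularity, $h\le(1+1/D)mK$. Put
\[
X=P_\Gamma+h,\qquad Y=\alpha\ln m\cdot\one[\Gamma=0]\,h,
\]
where $\alpha=e/2-o(1)$ is chosen below. Both $X$ and $Y$ are $O_m(K)$.

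We check that $\E Y\le\E X$ for a decision tree that probes only this block. We may condition on the leaves of $H$. Let $h_0$ be the value of $h$ on the path followed when all targets are 0. By \eqref{eq:total}, $\Gamma=0$ has probability $(1+o(1))/m$, so
\[
\E Y=(1+o(1))\,\alpha h_0(\ln m)/m .
\]

Case 1: The targets on that path have total rate at most $U$. Then the whole path is followed with probability at least $e^{-U}$, and $\E X\ge h_0(\ln^4m)/m\ge\E Y$.

Case 2: Otherwise. Lemma~\ref{lemm:price} gives $\E X\ge(e/2-o(1))K\ln m$, whereas $\E Y\le(1+o(1))\alpha K\ln m$. A suitable $\alpha=e/2-o(1)$ gives $\E Y\le\E X$.

The sum of $X$ over all units is $Q_k(I)$. The sum of $\one[\Gamma=0]h$ is exactly $N_{k+1}(I)\Lambda_{k+1}/\Lambda_k$. Now apply Lemma~\ref{lemm:blocks} and assertion 2 of Lemma~\ref{lemm:regular}.
\end{proof}

\subsection{Counting repeated probes}

Call an assignment \emph{good} if all cells and guards are regular and the conclusions of Lemmas~\ref{lemm:score} and~\ref{lemm:unit} hold. An assignment is good with probability at least $1-4/n$. Put $W=K/m$.

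So far we have counted only distinct leaves. We now apply Lemma~\ref{lemm:score} to many short segments separately, so that a filter is paid for in each segment that needs it.

\begin{lemm}\label{lemm:window}
Fix a good assignment and $k<\ell$. Suppose that every segment $w$ with $N_k(w)\ge W$ has length at least $c_kW$, where $c_k>0$. Then every segment $I$ has length at least
\[
c_k\big((1-O(1/m))Q_k(I)-W\big).
\]
\end{lemm}

\begin{proof}
Cut $I$ into consecutive \emph{windows}, closing a window $w$ as soon as $N_k(w)\ge W$. Every window satisfies $N_k(w)\le W+1$, and all but the last have length at least $c_kW$. By Lemma~\ref{lemm:score} and $K\ge Ms$, every window satisfies
\begin{equation}\label{eq:window}
\sum_\beta S_\beta(w)+N_k^H(w)\le(1+O(1/m))W .
\end{equation}
Assign the contribution of each leaf to $Q_k(I)$ to the window that contains its first probe in $I$. It suffices to show that each window receives at most $(1+O(1/m))W$.

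Fix a window $w$. Clocks will refer to $I$, while $J$ and $y_j$ refer to $w$. For an open branch $\beta$, the targets of $Z_j$ probed in $w$ have total rate $a_jy_jD^m/K$. We have $y_j\le1+1/D$, $a_j\le1$ and $\sum_{2\le j\le J}a_j\le J$. So all targets of $\beta$ probed in $w$ have total rate at most $(1+1/D)S_\beta(w)/K$. By \eqref{eq:window}, each clock advances during $w$ by at most $\Delta=O(W/K)=O(1/m)$.

Let $\tau_0$ be the clock of the guard of $\beta$ at the start of $w$. For $\tau_0\le\tau\le\tau_0+\Delta$ we have $\varphi(v,\tau)\le e^\Delta\varphi(v,\tau_0)$. Hence the targets of $\beta$ give $w$ at most
\[
e^\Delta D^m\sum_{j=2}^m r_jy_j,\qquad\text{where }r_j=a_j\,\varphi(\ln(j-1),\tau_0).
\]
Since $\varphi$ is nondecreasing in $v$, for $2\le i\le m$ we have
\begin{equation}\label{eq:key}
r_2+\dots+r_i\le\int_{-\infty}^{\ln i}\varphi(v,\tau_0)\,dv
=\frac e4\,e^{\tau_0}(1+\ln i-\tau_0)_+^2\le i .
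\end{equation}
The last step is the inequality $\frac e4u^2\le e^{u-1}$ for $u\ge0$, which is the square of $u/2\le e^{u/2-1}$, multiplied by $e$. In particular $r_j\le m$ for all $j$, and so
\[
\sum_{j=2}^mr_jy_j\le(1+1/D)J+m\sum_{j>J}y_j .
\]
Thus the targets of $\beta$ give $w$ at most $(1+O(1/m))S_\beta(w)$. The leaves outside the $k$-guards give it at most $N_k^H(w)$. Summing and using \eqref{eq:window} completes the proof.
\end{proof}

\begin{lemm}\label{lemm:lower}
$\opt_s(T,d)\ge\big((e/2-o(1))K\ln m\big)^{\ell}R^{\ell-1}$.
\end{lemm}

\begin{proof}
On every good assignment, the hypothesis of Lemma~\ref{lemm:window} holds for $k=0$ with $c_0=1$. Suppose that it holds for some $k\le\ell-2$, and let $N_{k+1}(I)\ge W$. By Lemmas~\ref{lemm:unit} and~\ref{lemm:window}, the length of $I$ is at least
\[
c_k\big((e/2-o(1))RKW\ln m-O_m(Ks)-W\big).
\]
The last two terms are absorbed in the $o(1)$, because $W\ge Ms/m$. Hence the hypothesis holds for $k+1$ with $c_{k+1}=(e/2-o(1))\,c_kRK\ln m$.

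Now let $I$ be the entire run and $k=\ell-1$, so that $Q_k(I)=P_T(I)$. Regularity of all cells and guards is determined by the leaves other than the targets of $T$. Fix those leaves so that regularity holds. When all targets are 0, the root is 0, and changing any one target makes it 1. So the flowchart then probes every target. By \eqref{eq:total} their total rate exceeds $U$, and Lemma~\ref{lemm:price} applies. By \eqref{eq:bounded}, the assignments that are not good contribute $O(Km/n)=o(K)$ to the expected price. Consequently,
\begin{equation}\label{eq:top}
\E\big[P_T(I)\,\one[\text{good}]\big]\ge(e/2-o(1))K\ln m .
\end{equation}
By Lemma~\ref{lemm:window}, the cost of the flowchart is at least $(e/2-o(1))\,c_{\ell-1}K\ln m$.
\end{proof}

\subsection{Proofs of the theorems}\label{section:proofs}

Given $1<\rho<e/2$, Lemmas~\ref{lemm:upper} and~\ref{lemm:lower} provide $m$ and $M$, depending only on $\rho$, such that \eqref{eq:param} implies
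\begin{equation}\label{eq:ratio}
\opt_s(T,d)\ge\rho^\ell\cdot\opt(T,d).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theo:fixed}]
Let $K$ be large, $R=\lceil3\ell M\log K\rceil$ and $s=K/M$. Then $K\le n\le((g+m)KR)^\ell\le K^{3\ell}$, so \eqref{eq:param} holds. Moreover $R=O(\log n)$ and $s=\Omega(n^{1/\ell}/\log n)$, with constants depending here on $\rho$ and $\ell$. Apply \eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:any}]
Take $\rho=4/3$, $K=R=\lceil Ms\rceil$, and
\[
\ell=\Big\lfloor\frac{\log N}{\log((g+m)K^2)}\Big\rfloor .
\]
For large $N$, we have $\ell\ge1$ because $s\le N^{1/3}$, and therefore $\ell=\Omega(\log N/\log s)$. The tree has at most $N$ leaves, so \eqref{eq:param} holds. Apply \eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:three}]
Take $\ell=1$, $K$ large and $s=K/M$; the parameter $R$ plays no role. Then $T$ is the pattern $G$ with leaves at its positions, and we only have to make it balanced. Let $f$ be the number of leaves of $Z_2\vee\dots\vee Z_m$. It depends only on $m$, it is at least $m^3$, and it exceeds the size of every filter.

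Add \emph{dummy} leaves, of intended value 0, until every filter has $f$ leaves. Then attach $K$ new branches to the root, each an AND of $m+1$ OR-gates with $f$ leaves. The leaves of the first $m$ gates of a new branch are dummies of intended value 1. The leaves of the last gate are \emph{spare} leaves of rate $1/(Km)$. The resulting tree $T^+$ is balanced, has height 3, and has $n^+=2K(m+1)f$ leaves. Each dummy differs from its intended value with probability $(n^+)^{-2}$. Call this ID $d^+$.

For an upper bound, run the algorithm of Lemma~\ref{lemm:upper} on $T$. If it outputs 1, then $T^+$ is known to be 1. Otherwise, which has probability $(1+o(1))/m$, probe spare leaves until a 1 appears, and read the branch containing it. This takes at most $2Km+O_m(1)$ further probes in expectation. If the root is still unknown, read all leaves. That last step has probability at most $e^{-f/m}+1/n^+$, so it adds $o(K)$ to the cost. Hence
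\[
\opt(T^+,d^+)\le(1+o(1))K\ln m .
\]

For a lower bound, let $A^+$ be a flowchart for $T^+$ of size at most $2^s$. Set the dummies to their intended values and the spare leaves to 0, and bypass the boxes that probe them. This gives a flowchart $A$ for $T$ of size at most $2^s$. For an assignment $x$ to $T$, let $I_x$ be the run of $A$ and $|I_x|$ its length.

Put $t_0=\lfloor Km/\ln m\rfloor$. Given $x$, the first $t_0$ probes of $A^+$ agree with those under the above setting with probability at least $(1-1/n^+)e^{-t_0/(Km)}=1-o(1)$. So the cost of $A^+$ is at least $(1-o(1))\,\E\min(|I_x|,t_0)$. By \eqref{eq:bounded}, $P_T(I_x)\le t_0$. Thus Lemma~\ref{lemm:window}, with $k=0$ and $c_0=1$, gives
\[
\min(|I_x|,t_0)\ge(1-O(1/m))P_T(I_x)-W
\]
for every $x$ that is good for $A$. By \eqref{eq:top}, the cost of $A^+$ is at least $(e/2-o(1))K\ln m$.

For large $m$, the ratio of the two bounds exceeds $\rho$. Finally, $s=cn^+$ with $c=1/(2M(m+1)f)$.
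\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}\label{section:remarks}

\subsection{What the third layer contributes}

In a tree of height 2 with an OR-gate at the root, a branch is an AND of leaves. It can prove the root to be 1 only after all its leaves have been read.

The pattern $G$ uses its third layer in two ways. The gate $Z_2\vee\dots\vee Z_m$ can succeed after a small part of it has been read, which makes it profitable to keep many branches unfinished. The filters, being large OR-gates, make it expensive to recover the status of an unfinished branch once it has been forgotten. Inequality \eqref{eq:key} compares the progress made on a visit to a branch with the cost of that recovery, and it is the source of the constant $e/2$.

\subsection{Summary and open questions}

A flowchart with $n$ boxes is optimal for an ID at height 2, and for an IID on a balanced tree of any height. Theorem~\ref{theo:three} shows that the natural common extension, to IDs on balanced trees, is false at height 3, even if we allow $2^{o(n)}$ boxes and a 35\% increase in cost. Theorems~\ref{theo:fixed} and~\ref{theo:any} show that, on general AND-OR trees, no constant factor is attainable by flowcharts of polynomial size.

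We have not proved matching upper bounds on the ratios. The following questions remain.
\begin{itemize}
\item At height 3, can flowcharts of size $2^{o(n)}$ always come within a factor $e/2+o(1)$ of the optimum?
\item At each fixed height, can flowcharts of polynomial size come within a constant factor?
\item At unrestricted height, can flowcharts of polynomial size lose a factor $n^{\Omega(1)}$? Is their loss unbounded on balanced trees?
\end{itemize}

\end{document}
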